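\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mumin}{\underline{\mu}}

\title{The Reach of the Common Prior\\ in Ring-Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a ring-network game, each player cares about her own action and that of her predecessor. We ask how much Bayes correlated equilibrium restricts action frequencies in finite games of this kind, beyond what rationalizability does. We consider actions that are rationalizable with margin $\eta\in(0,1/2]$: each stays optimal when its supporting belief is mixed with weight $\eta$ on any other belief. On a closed ring of $N$ players, the largest share of every player's behavior that can be prescribed freely from such actions, in every game, is exactly $1-q$, where $q$ is the smallest nonnegative solution of $q=1-\eta+\eta q^N$. This share is positive if and only if $N\eta>1$. A single player's frequencies can be matched up to an error of $q^N$, which is asymptotically optimal as $N$ grows. We also characterize the guaranteed shares on open rings and other forests, and give spectral bounds for general networks.
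\end{abstract}

\section{Introduction}

Bayes correlated equilibrium (BCE; Bergemann and Morris, 2016) lets an analyst test a model of behavior without specifying what the players know. It does assume that their beliefs derive from one prior, and that this prior generates the data. Without that assumption one is left with rationalizability, which says which actions can be played but not how often. Every restriction on frequencies therefore comes from the common prior.

Doval and Eilat (2023) study these restrictions when only marginal distributions are observed. One of their applications is a ring-network game in the style of Kneeland (2015): player $1$ cares about the state, and each later player cares about her predecessor. They show that the marginals are consistent with BCE exactly when each player passes a single-agent test in which her predecessor's marginal serves as the prior. The discipline of the prior is thus handed from one player to the next. We ask how much of it survives. What can an analyst reject if she observes only some of the players? And what changes if the ring is closed, so that player $1$ cares about player $N$ and the single-agent tests no longer suffice?

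Our answers depend on payoffs through one number. A family of actions has \emph{margin} $\eta\in(0,1/2]$ if each action is a best response to a belief concentrated on the family, and remains so when weight $\eta$ is shifted to an arbitrary belief. In almost every finite game, the rationalizable actions have a positive margin. Given target frequencies over such actions, we ask what share of play can be made to follow the targets in some BCE, whatever the game.

Theorem~\ref{thm:ring} answers this for the closed ring. Let $q_N$ be the extinction probability of a branching process in which an individual has $N$ children with probability $\eta$ and none otherwise. The largest share that can be guaranteed for all players at once is exactly $1-q_N$. When $N\eta\le1$, no positive share can be guaranteed for any player. When $N\eta>1$, a single player can be made to follow her target with probability at least $1-q_N^N$, and the error $q_N^N$ is asymptotically optimal. For example, take $\eta=1/4$. With four players, the worst-case total variation distance between a target and the player's BCE marginals is $1$. With twenty players, it lies between $0.0031$ and $0.0033$.

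Observing many scattered players helps little. Suppose the observed players are at least $g$ positions apart on a closed ring, where $g\eta>1$. Theorem~\ref{thm:joint} shows that any \emph{joint} distribution over their actions in the family can be matched up to an error of $q_g^g$, however many of them there are. At a given margin, a test of the common prior needs data on players who are close to one another.

Proposition~\ref{prop:forest} characterizes the guaranteed shares on forests, which include the ring of Doval and Eilat. Section~\ref{sec:applications} identifies data that are exactly consistent with BCE and then treats general networks. No positive share is guaranteed for a player once $(1-\eta)\rho\ge1$, where $\rho$ is the spectral radius of the network upstream of her. This threshold is sharp for subdivided regular networks of large girth.

The upper bounds are worst cases over games, so a particular game may allow more. For a single player on the closed ring we obtain asymptotically matching bounds, but not the exact constant.

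\paragraph{Related literature} The closest results are Proposition~2 of Doval and Eilat (2023) and its restatement as Proposition~C.2 of Doval, Eilat, Liu, and Zhou (2025). They concern the open ring with all marginals observed, and do not measure how restrictive the tests are.\footnote{We do not use the finite list of inequalities in Theorem~1 of Doval and Eilat (2023). The later paper gives closed-form tests for at most three states and for special classes of payoffs.} Kakade, Kearns, Langford, and Ortiz (2003) show that obedience in a graphical game depends only on the distributions of play in neighborhoods. Our argument for forests glues such distributions, as Doval and Eilat do along a line and Vorob'ev (1962) does in general. Gluing can fail on a cycle, and the proof of Theorem~\ref{thm:ring} supplies a substitute.

Aumann (1987) derives correlated equilibrium from a common prior, and Brandenburger and Dekel (1987) obtain rationalizability by dropping it. Nau and McCardle (1990) use a no-arbitrage condition to characterize the outcomes that occur in some correlated equilibrium of a given game. Lipman (2003) shows that in finite models a common prior restricts finitely many orders of belief only through common support. His result concerns beliefs at one state, whose ex ante probability may be tiny. An analyst who observes frequencies needs the ex ante probability, and that is what we bound. In Samet (1998) and Golub and Morris (2020), a common prior pins down iterated expectations of arbitrarily high order. In our setting the margin leaves some slack at each order, and the slack accumulates.

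The margin adapts $p$-dominance (Morris, Rob, and Shin, 1995) to rationalizing beliefs. From Kajii and Morris (1997) we borrow the device of fixing the behavior of some types and letting the rest play an equilibrium. The geometric weights in Theorems~\ref{thm:joint} and~\ref{thm:network} are in the spirit of Rubinstein (1989). Rospuskova, Tamuz, and Zhang (2026) also relate network geometry to higher-order beliefs, for a specific signal structure and coordination game.

\section{Model}\label{sec:model}

\paragraph{Network games:} There are players $1,\dots,N$ and a node $0$, called Nature. Nature draws $a_0$ from a finite set $A_0=\Theta$, with $|\Theta|\ge2$, according to a prior $\mu_0$. We assume $\mumin:=\min_\theta\mu_0(\theta)>0$. A \emph{network} gives each player $j$ a nonempty set $W_j\subseteq\{0,\dots,N\}\setminus\{j\}$ of nodes that she \emph{watches}. Let $M$ be the $N\times N$ matrix with $M_{jk}=1$ if player $j$ watches player $k$, and $M_{jk}=0$ otherwise.

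A \emph{game} on the network consists of finite action sets $A_j$ and payoffs $u_j(a_j,a_{W_j})$. A set used as a subscript denotes a product. Let $\Delta_j^*(a)\subseteq\Delta(A_{W_j})$ be the convex set of beliefs at which $a$ is optimal for $j$.

The \emph{open ring} has $W_j=\{j-1\}$ for all $j$. This is the network in Doval and Eilat (2023). The \emph{closed ring}, for $N\ge2$, has $W_1=\{N\}$ instead, and we then index players modulo $N$.

\paragraph{Equilibrium:} A distribution $\pi\in\Delta(A_0\times\dots\times A_N)$ is a \emph{BCE} if its marginal $\pi_0$ equals $\mu_0$ and every player is obedient. Player $j$ is obedient if, whenever $\pi_j(a)>0$, the law of $a_{W_j}$ given $a_j=a$ lies in $\Delta_j^*(a)$. On the closed ring the state is irrelevant, and the distributions of play under BCE are the correlated equilibria.

\paragraph{Margins:} Fix $\eta\in(0,1/2]$ throughout.

\begin{definition}[Margin]\label{def:margin}
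A family of nonempty sets $B_j\subseteq A_j$, with $B_0=\Theta$, has \emph{margin} $\eta$ if for every player $j$ and $a\in B_j$ there is a belief $\beta_j(\cdot|a)\in\Delta(B_{W_j})$ such that
\begin{equation}\label{eq:margin}
(1-\eta)\beta_j(\cdot|a)+\eta\gamma\in\Delta_j^*(a)\qquad\text{for all }\gamma\in\Delta(A_{W_j}).
\end{equation}
\end{definition}

The largest family that satisfies \eqref{eq:margin} with $0$ in place of $\eta$ is the family $R$ of \emph{rationalizable} actions. The supports of the marginals of a BCE satisfy that condition, so a BCE uses only actions in $R$.

If each $a\in R_j$ is the unique best response to some belief on $R_{W_j}$, then $R$ has a positive margin. This is the case for Lebesgue almost all payoffs.\footnote{Fix $j$, $a$, and a nonempty $C\subseteq A_{W_j}$. Adding a constant to $u_j(a,\cdot)$ shifts $\max_{\beta\in\Delta(C)}\min_{a'\ne a}\mathbb E_\beta[u_j(a,\cdot)-u_j(a',\cdot)]$ by that constant. So almost everywhere, these finitely many numbers are all nonzero. For $a\in R_j$ and $C=R_{W_j}$ the number is nonnegative, hence positive.} The restriction to $\eta\le1/2$ costs little. With a larger margin, any two actions in $B_j$ would both be optimal on an open set of beliefs, and so would give $j$ identical payoffs.

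\paragraph{The analyst's problem:} We measure how little BCE adds to rationalizability as follows.

\begin{definition}[Guaranteed shares]\label{def:share}
Fix the network, $\mu_0$, and $\eta$. A vector $s\in[0,1]^N$ is \emph{guaranteed} if for every game, every family $B$ with margin $\eta$, and all targets $\nu_j\in\Delta(B_j)$, some BCE $\pi$ satisfies $\pi_j\ge s_j\nu_j$ for all players $j$. Let $\kappa_i$ be the largest value of $s_i$ among guaranteed vectors.
\end{definition}

The maximum exists because the set of BCE of each game is compact. The number $1-\kappa_i$ is the worst-case total variation distance between a target in $\Delta(B_i)$ and the set of BCE marginals of player $i$. Indeed, $\pi_i\ge s_i\nu_i$ puts $\pi_i$ within $1-s_i$ of $\nu_i$. Conversely, if each point mass on $B_i$ is within $\delta$ of a BCE marginal, then mixing these equilibria gives share $1-\delta$ for any target.

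\paragraph{Scripts:} We construct equilibria by prescribing actions to some players and leaving the others free, which we denote by $\bot$. Given a family $B$ with margin $\eta$, a \emph{script} is a random vector $(X_0,\dots,X_N)$ with $X_j\in B_j\cup\{\bot\}$, such that $\Pr(X_0\ne\bot)\le\mumin$ and
\begin{equation}\label{eq:script}\tag{S}
\Pr(X_j=a,\;X_{W_j}=b)\ge(1-\eta)\Pr(X_j=a)\,\beta_j(b|a)
\end{equation}
for all players $j$, all $a\in B_j$, and all $b\in B_{W_j}$.

\begin{lemma}\label{lem:script}
For every script $X$ there is a random profile $Y$ whose law is a BCE and which satisfies $Y_j=X_j$ whenever $X_j\ne\bot$.
\end{lemma}

\begin{proof}
Put $Y_j=X_j$ whenever $X_j\ne\bot$. If $X_0=\bot$, draw $Y_0$ with probabilities proportional to $\mu_0(\theta)-\Pr(X_0=\theta)\ge0$. Then $Y_0$ has law $\mu_0$. Given $(X,Y_0)$, let the free players play a mixed Nash equilibrium of the finite game in which all other coordinates are held fixed.

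Consider player $j$. Given $(X,Y_0)$ with $X_j=\bot$, and given $Y_j=a$, the law of $Y_{W_j}$ lies in $\Delta_j^*(a)$ by the Nash property. Given $X_j=a$, the law of $Y_{W_j}$ dominates $(1-\eta)\beta_j(\cdot|a)$ by \eqref{eq:script}, so it lies in $\Delta_j^*(a)$ by \eqref{eq:margin}. Obedience follows because $\Delta_j^*(a)$ is convex.
\end{proof}

\section{Rings}\label{sec:rings}

\paragraph{Open rings and forests} To make a player take action $a$, it is enough that those she watches follow $\beta_j(\cdot|a)$ on a fraction $1-\eta$ of the occasions on which she takes it. Their actions must be supported in turn. Adding up these requirements for a row vector $s$ gives
\[
x(s)=\sum_{t\ge0}(1-\eta)^t\,sM^t\in[0,\infty]^N.
\]
This is the gross output that a Leontief economy needs in order to meet final demand $s$. Call the network a \emph{forest} if it has no cycle when directions are ignored. Here Nature counts as a node, and two players who watch each other form a cycle.

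\begin{proposition}[Forests]\label{prop:forest}
On any network, a guaranteed vector $s$ satisfies
\begin{equation}\label{eq:leontief}
x_j(s)\le1\ \text{ for all }j,\qquad (1-\eta)\,x_j(s)\le\mumin\ \text{ whenever }0\in W_j.
\end{equation}
On a forest, every $s\in[0,1]^N$ that satisfies \eqref{eq:leontief} is guaranteed.
\end{proposition}

Proofs not given in the text are in Appendix~\ref{app}. On the open ring, the proposition gives
\[
\kappa_i=\min\{1,\;\mumin\,(1-\eta)^{-i}\}.
\]
The prior is thus forgotten after finitely many steps. Once $(1-\eta)^i\le\mumin$, every distribution on $B_i$ is a BCE marginal of player $i$, and no earlier position has this property in all games.

A positive margin is needed for this conclusion. Suppose states and actions are $H$ or $T$, and payoffs are zero except that $T$ earns $-1$ against $H$. Then $T$ is rationalizable, but $\pi_i(T)\le\mu_0(T)$ at every position.

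\paragraph{Closing the ring} On a closed ring the requirements come back to the player who started them, and they may contradict one another. Consider the following variant of the cyclic matching pennies game of Kajii and Morris (1997). Each player either takes a safe payoff of $1-\eta$ or shows one side of a coin. A player $j\ge2$ who shows a coin earns $1$ if her predecessor shows the same side. Player $1$ earns $1$ if player $N$ shows the side opposite to hers. A coin earns $0$ otherwise. The full action sets have margin $\eta$, and marginals that are uniform over the two sides pass every single-agent test.

Now let $E$ be the event that someone shows a coin. On $E$, some coin earns $0$. By obedience, each player's coin earns $0$ with probability at most $\eta\,\pi(E)$. Hence $\pi(E)\le N\eta\,\pi(E)$. If $N\eta<1$, no coin is shown in any BCE.

To say what happens on longer rings, let $q_n$ be the smallest solution in $[0,1]$ of
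\begin{equation}\label{eq:q}
q=1-\eta+\eta q^n,\qquad\text{that is,}\qquad 1-q=\eta(1-q^n).
\end{equation}
By convexity, $q_n<1$ if and only if $n\eta>1$. The sequence $q_n$ is nonincreasing, so $q_n^n$ vanishes exponentially fast. Equation~\eqref{eq:q} then gives
\begin{equation}\label{eq:asymptotics}
q_n\to1-\eta\qquad\text{and}\qquad q_n^n/(1-\eta)^n\to1 .
\end{equation}
For a nonempty set $O$ of \emph{observed} players on the closed ring and $j\in O$, let the \emph{gap} $g_j$ be the least $g\ge1$ with $j+g\in O$. Thus $g_j=1$ if everyone is observed, and $g_j=N$ if only $j$ is.

\begin{theorem}[Closed rings]\label{thm:ring}
Consider the closed ring with $N$ players, and let $q=q_N$.
\begin{enumerate}
\item[(i)] For every nonempty $O$, the vector with $s_j=1-q^{g_j}$ for $j\in O$ and $s_j=0$ otherwise is guaranteed.
\item[(ii)] Every guaranteed vector satisfies $\sum_js_j\le N(1-q)$.
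\end{enumerate}
In particular, the largest share guaranteed for all players at once is $1-q$, and a nonzero vector is guaranteed if and only if $N\eta>1$.
\end{theorem}

The idea behind part (i) is as follows. A chain in which each player's action is justified by her predecessor's cannot in general run all the way around the ring, so it has to be cut somewhere. A player tolerates being cut off from her predecessor with probability $\eta$. We cut each link independently with probability $1-q$, and condition on there being at least one cut. Each link is then cut with probability $(1-q)/(1-q^N)$, which equals $\eta$ by \eqref{eq:q}. The player behind a cut has nobody to justify, so she is available to follow her target.

The difficulty is that obedience must hold action by action, and a recommendation might reveal that one's link is likely to be cut. The proof prevents this by using a different starting distribution when there is exactly one cut. A telescoping identity then shows that each player's entry in the script is independent of whether her link is cut.

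Part (ii) uses a game in which each player wants to name the number just below her predecessor's. Obedience forces the tail sums of the action frequencies to satisfy an inequality version of \eqref{eq:q}. The bound is approached as the number of actions grows.

\begin{remark}[One observed player]\label{rem:single}
On the closed ring, Theorem~\ref{thm:ring} and Proposition~\ref{prop:forest} give
\[
1-q_N^N\;\le\;\kappa_i\;\le\;\min\bigl\{N\eta\,(1-q_N^N),\;1-(1-\eta)^N\bigr\}.
\]
The ratio of the bounds tends to one as $N\eta\downarrow1$. For fixed $\eta$, \eqref{eq:asymptotics} gives $1-\kappa_i\sim(1-\eta)^N$ as $N\to\infty$. By contrast, the share guaranteed for all players at once tends to $\eta$.
\end{remark}

\subsection{Joint distributions}\label{sec:joint}

An analyst may hope to recover some power by observing the joint play of many players. Adding up the errors in Theorem~\ref{thm:ring} would leave room for this, because the sum grows with $|O|$. The next result gives an error that does not depend on $|O|$.

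\begin{theorem}[Joint play]\label{thm:joint}
Let $g$ be an integer with $g\eta>1$, let $q=q_g$, and let $O$ be a nonempty set of players. Suppose that either
\begin{enumerate}
\item[(a)] the ring is closed and $g_j\ge g$ for all $j\in O$, or
\item[(b)] the ring is open, any two members of $O$ differ by at least $g$, and $q^{\min O}\le\mumin$.
\end{enumerate}
Then for every game, every family $B$ with margin $\eta$, and every $\nu\in\Delta(B_O)$, some BCE satisfies $\pi_O\ge(1-q^g)\,\nu$.
\end{theorem}

On a closed ring where all gaps equal $g$, Proposition~\ref{prop:forest} shows that the constant cannot exceed $1-(1-\eta)^g$. By \eqref{eq:asymptotics}, the error is asymptotically optimal as $g$ grows.

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Draw $(Z_{o,0})_{o\in O}$ from $\nu$. For each $o\in O$ and $t=0,1,\dots$, draw $Z_{o,t+1}$ from $\beta_{o-t}(\cdot|Z_{o,t})$. In case (a) this chain winds around the ring forever. In case (b) it stops at $t=o$.

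Independently, draw $H\ge0$ with $\Pr(H=h)=(1-q)q^h$. Call an index $t\ge0$ \emph{active} if $H-g<t\le H$. Put $X_{o-t}=Z_{o,t}$ for every active $t$ and every $o$ for which $Z_{o,t}$ is defined. Put $X_j=\bot$ at all other nodes. The active indices form an interval of at most $g$ integers, so the spacing of $O$ ensures that no node is assigned twice. Nature is never assigned in case (a). In case (b), it is assigned only if $H\ge\min O$, which has probability at most $\mumin$.

Index $t$ is active with probability $q^t(1-q^g)$. In that event $t+1$ is also active, unless $H=t$. By \eqref{eq:q}, the exception has conditional probability $(1-q)/(1-q^g)=\eta$. Hence, for a player $j=o-t$,
\begin{multline*}
\Pr(t\text{ and }t+1\text{ active},\;Z_{o,t}=a,\;Z_{o,t+1}=b)\\
=(1-\eta)\Pr(t\text{ active},\;Z_{o,t}=a)\,\beta_j(b|a).
\end{multline*}
For fixed $j$, the events that correspond to different pairs $(o,t)$ are disjoint. Summing over these pairs gives \eqref{eq:script}. Finally, index $0$ is active with probability $1-q^g$, and in that event $X_O$ has law $\nu$. Lemma~\ref{lem:script} completes the proof.
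\end{proof}

\section{Applications}\label{sec:applications}

Section~\ref{sec:reject} passes from approximate to exact consistency. Section~\ref{sec:networks} asks which other networks behave like long rings.

\subsection{When can the data reject?}\label{sec:reject}

Data that include a non-rationalizable action always reject BCE. On a long ring with large gaps, the only other way to reject is for some rationalizable action to be very rare.

\begin{corollary}\label{cor:exact}
Consider a game on the closed ring in which $R$ has margin $\eta$. For $j\in O$, let $\nu_j\in\Delta(R_j)$ satisfy $\nu_j(a)\ge q_N^{g_j}$ for all $a\in R_j$. Then some BCE has $\pi_j=\nu_j$ for all $j\in O$.
\end{corollary}

\begin{proof}
The profiles $(\pi_j)_{j\in O}$ that arise from BCE form a compact convex subset of $\prod_{j\in O}\Delta(R_j)$. Take any functions $c_j:R_j\to\mathbb R$, normalized so that $\min c_j=0$. Apply Theorem~\ref{thm:ring}(i) to point masses on their maximizers. The resulting BCE satisfies
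\[
\sum_{j\in O}c_j\cdot\pi_j\;\ge\;\sum_{j\in O}(1-q_N^{g_j})\max c_j\;\ge\;\sum_{j\in O}c_j\cdot\nu_j .
\]
So no hyperplane strictly separates $(\nu_j)_{j\in O}$ from this set.
\end{proof}

Rings also interpolate between two familiar solution concepts. Take a finite two-player game in which every rationalizable action is the unique best response to some belief over the opponent's rationalizable actions. Seat row players and column players alternately around a closed ring of even length $N$. Iterated elimination proceeds as in the original game, so the rationalizable sets and their margin do not depend on $N$.

For $N=2$, a player's BCE marginals are her correlated equilibrium marginals in the original game. As $N$ grows, they converge exponentially fast to the set of all distributions over her rationalizable actions. In matching pennies, where $\eta=1/2$, the only possible frequency of heads is $1/2$ when $N=2$. When $N=10$, uniform mixing is still the only Nash equilibrium. Yet $q_{10}^{10}<0.001$, so by Corollary~\ref{cor:exact} a given player's frequency of heads can be anything in $[0.001,0.999]$.

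\subsection{General networks}\label{sec:networks}

A \emph{walk} of length $t$ from $i$ is a sequence $i=j_0,\dots,j_t$ in which each node watches the next. Call the network \emph{$n$-separated} if, for each player, the walks from her of length less than $n$ end at distinct nodes. The closed ring is $N$-separated.

Let $b_i(z)$ be the sum of $z^{\text{length}}$ over the walks from $i$ that end at a player, including the walk of length zero. This is a version of her centrality in the sense of Bonacich (1987). Let $b_i^0(z)$ be the corresponding sum over walks that end at Nature. Let $\rho_i$ be the spectral radius of $M$ restricted to the players reachable from $i$. Both sums are finite when $0\le z\rho_i<1$.

\begin{theorem}[General networks]\label{thm:network}
Fix a network and a player $i$.
\begin{enumerate}
\item[(i)] If $(1-\eta)\rho_i\ge1$, then $\kappa_i=0$.
\item[(ii)] Suppose the network is $n$-separated, $n\eta>1$, and $q=q_n$ satisfies $q\rho_i<1$. Then, with the convention $\mumin/0=\infty$,
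\begin{equation}\label{eq:network}
\kappa_i\;\ge\;\min\left\{\frac{1}{1+\eta q^{\,n-1}\bigl(b_i(q)-1\bigr)},\;\frac{\mumin}{b_i^0(q)}\right\}\;>\;0 .
\end{equation}
\end{enumerate}
\end{theorem}

On the closed ring, the right-hand side of \eqref{eq:network} is again $1-q_N^N$. If instead everyone watches at least two players, then $\rho_i\ge2$ and $\kappa_i=0$, however long the cycles are. Between these cases, the spectral conditions in (i) and (ii) meet in the limit, because $q_n\to1-\eta$.

To illustrate, take a directed graph in which $d\ge2$ arcs leave every vertex, and replace each arc by a directed path of $\ell$ arcs. Let every vertex be a player who watches her out-neighbors, and call the result a \emph{$(d,\ell)$-network}. There are $n$-separated examples for every $n$: start from a connected $2d$-regular graph of large girth and orient it along an Euler tour.

\begin{corollary}\label{cor:zero-one}
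If $d(1-\eta)^\ell\ge1$, then $\kappa_i=0$ for every player of every $(d,\ell)$-network. If $d(1-\eta)^\ell<1$, then $\min_i\kappa_i\to1$ along any sequence of $n$-separated $(d,\ell)$-networks with $n\to\infty$.
\end{corollary}

\begin{proof}
The number of walks of length $t$ from any player lies between $d^{t/\ell-1}$ and $d^{t/\ell+1}$. Hence $\rho_i=d^{1/\ell}$, and the first claim follows from Theorem~\ref{thm:network}(i). In the second case, \eqref{eq:asymptotics} shows that $q_nd^{1/\ell}$ has a limit below one. So $b_i(q_n)\le d/(1-q_nd^{1/\ell})$ is bounded for large $n$. Since $q_n^{n-1}\to0$ and $b_i^0=0$, the bound \eqref{eq:network} tends to one.
\end{proof}

\section*{References}
{\small
\textsc{Aumann, R. J.} (1987): ``Correlated equilibrium as an expression of Bayesian rationality,'' \emph{Econometrica}, 55, 1--18.

\textsc{Bergemann, D. and S. Morris} (2016): ``Bayes correlated equilibrium and the comparison of information structures in games,'' \emph{Theoretical Economics}, 11, 487--522.

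\textsc{Bonacich, P.} (1987): ``Power and centrality: A family of measures,'' \emph{American Journal of Sociology}, 92, 1170--1182.

\textsc{Brandenburger, A. and E. Dekel} (1987): ``Rationalizability and correlated equilibria,'' \emph{Econometrica}, 55, 1391--1402.

\textsc{Doval, L. and R. Eilat} (2023): ``The core of Bayesian persuasion,'' arXiv preprint, July 2023.

\textsc{Doval, L., R. Eilat, T. Liu, and Y. Zhou} (2025): ``Revealed information,'' arXiv:2411.13293.

\textsc{Golub, B. and S. Morris} (2020): ``Expectations, networks, and conventions,'' arXiv:2009.13802.

\textsc{Kajii, A. and S. Morris} (1997): ``The robustness of equilibria to incomplete information,'' \emph{Econometrica}, 65, 1283--1309.

\textsc{Kakade, S., M. Kearns, J. Langford, and L. Ortiz} (2003): ``Correlated equilibria in graphical games,'' \emph{Proceedings of the 4th ACM Conference on Electronic Commerce}, 42--47.

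\textsc{Kneeland, T.} (2015): ``Identifying higher-order rationality,'' \emph{Econometrica}, 83, 2065--2079.

\textsc{Lipman, B. L.} (2003): ``Finite order implications of common priors,'' \emph{Econometrica}, 71, 1255--1267.

\textsc{Morris, S., R. Rob, and H. S. Shin} (1995): ``$p$-Dominance and belief potential,'' \emph{Econometrica}, 63, 145--157.

\textsc{Nau, R. F. and K. F. McCardle} (1990): ``Coherent behavior in noncooperative games,'' \emph{Journal of Economic Theory}, 50, 424--444.

\textsc{Rospuskova, O., O. Tamuz, and J. Zhang} (2026): ``Local global games and network common learning,'' arXiv:2607.28821.

\textsc{Rubinstein, A.} (1989): ``The electronic mail game: Strategic behavior under `almost common knowledge','' \emph{American Economic Review}, 79, 385--391.

\textsc{Samet, D.} (1998): ``Iterated expectations and common priors,'' \emph{Games and Economic Behavior}, 24, 131--141.

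\textsc{Vorob'ev, N. N.} (1962): ``Consistent families of measures and their extensions,'' \emph{Theory of Probability and Its Applications}, 7, 147--163.
}

\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:forest}}

\paragraph{Necessity} Choose $\theta^*$ with $\mu_0(\theta^*)=\mumin$, and consider the following game. A player can stay \emph{idle}, \emph{sell}, or \emph{supply} exactly one of the players who watch her. Idling pays $1-\eta$. Say that $j$ is \emph{served} if every player in $W_j$ supplies $j$ and, in case $0\in W_j$, the state is $\theta^*$. Every action other than idling pays $1$ if the player is served and $0$ otherwise.

The full action sets have margin $\eta$. For an action other than idling, let $\beta_j$ be the point mass on the profile at which $j$ is served. For idling, take a point mass on any other profile and use $\eta\le1-\eta$.

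Let $s$ be guaranteed, and take a BCE in which each player $j$ sells with probability at least $s_j$. Let $z_j$ be the probability that $j$ is not idle. By obedience, $j$ is served with probability at least $(1-\eta)z_j$. So each player in $W_j$ supplies $j$ at least this often, and $(1-\eta)z_j\le\mumin$ if $0\in W_j$. Adding up the probabilities of each player's actions gives $z\ge s+(1-\eta)zM$. Iterating gives $z\ge x(s)$, and \eqref{eq:leontief} follows.

\paragraph{Sufficiency on forests} Let $s$ satisfy \eqref{eq:leontief} and write $x=x(s)$. Fix a game, a family $B$ with margin $\eta$, and targets. For a measure $y_j$ on $B_j$ and $k\in W_j$, let $(y_j\beta_j)_k$ be the marginal on $B_k$ of $\sum_ay_j(a)\beta_j(\cdot|a)$. Because there is no directed cycle, the recursion
\[
y_k=s_k\nu_k+(1-\eta)\sum_{j:\,k\in W_j}(y_j\beta_j)_k
\]
defines a measure $y_k$ of mass $x_k$ for each player $k$.

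Start with Nature and add the players one at a time, each after everyone she watches. We maintain a joint law $\pi$ of the nodes placed so far, under which $\pi_0=\mu_0$ and each placed player $k$ is obedient and has $\pi_k\ge y_k$.

Suppose $j$ is next. For $k\in W_j$, the measure $r_k=\pi_k-(1-\eta)(y_j\beta_j)_k$ is nonnegative. This follows from the recursion if $k$ is a player, and from \eqref{eq:leontief} if $k=0$. Its mass is $c=1-(1-\eta)x_j>0$. Let $\gamma$ be the product of the distributions $r_k/c$, and let $a^*$ be a best response to $\gamma$. Give the pair $(a_j,a_{W_j})=(a,b)$ probability
\[
y_j(a)\bigl[(1-\eta)\beta_j(b|a)+\eta\gamma(b)\bigr]+(1-x_j)\,\mathbf 1\{a=a^*\}\,\gamma(b),
\]
where the first term is zero for $a\notin B_j$. Then $j$ is obedient by \eqref{eq:margin}, and her marginal dominates $y_j$. Since $\eta x_j+1-x_j=c$, the marginal on each $k\in W_j$ is $\pi_k$.

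The nodes in $W_j$ lie in distinct connected components of the network placed so far, because otherwise $j$ would close a cycle. Draw the rest of each such component from its old law conditional on $a_k$, and draw the other components from their old laws. Each component keeps its law, so the earlier players keep their marginals and remain obedient. Once all players are placed, $\pi$ is a BCE with $\pi_k\ge y_k\ge s_k\nu_k$. \qed

\subsection{Proof of Theorem~\ref{thm:ring}}

\paragraph{Preliminaries} The following lemma closes a Markov chain into a cycle. Indices are modulo $N$, and distributions are row vectors.

\begin{lemma}[Closing a chain]\label{lem:closing}
Suppose $N\eta>1$ and let $q=q_N$. For each $j$, let $E_j$ be a finite set, let $\varphi_j\in\Delta(E_j)$, and let $K_j$ be a Markov kernel from $E_j$ to $E_{j-1}$. Put
\begin{equation}\label{eq:y}
y_j=(1-q)\sum_{t\ge0}q^t\,\varphi_{j+t}K_{j+t}\cdots K_{j+1},
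\end{equation}
where the empty product is the identity. There are random variables $X_j\in E_j$ such that each $X_j$ has law $y_j$ and
\[
\Pr(X_j=a,\;X_{j-1}=b)\ge(1-\eta)\,y_j(a)K_j(b|a)\qquad\text{for all }j,a,b.
\]
\end{lemma}

\begin{proof}
Form a random set $C$ by including each index independently with probability $1-q$, and condition on $C\ne\emptyset$. For each $c\in C$, draw $X_{c-1}$ from $\varphi_{c-1}$ if $|C|\ge2$, and from $y_{c-1}$ if $|C|=1$. Then move down from each $c-1$, drawing $X_{j-1}$ from $K_j(\cdot|X_j)$ as long as $j\notin C$. Every variable is drawn exactly once. It is enough to show that
\begin{equation}\label{eq:independent}
\Pr(X_j=\cdot\,,\;j\in C)=\eta\,y_j,\qquad \Pr(X_j=\cdot\,,\;j\notin C)=(1-\eta)\,y_j .
\end{equation}

Fix $j$, and define distributions on $E_j$ by
\[
f_t=\varphi_{j+t}K_{j+t}\cdots K_{j+1},\qquad z_t=y_{j+t}K_{j+t}\cdots K_{j+1}.
\]
Then $z_0=y_j$, and \eqref{eq:y} gives $z_t=(1-q)f_t+qz_{t+1}$. Hence
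\begin{gather}
\sum_{t=0}^{N-2}(1-q)q^tf_t=z_0-q^{N-1}z_{N-1},\label{eq:tel1}\\
(1-q)(z_t-f_t)=q(z_{t+1}-z_t).\label{eq:tel2}
\end{gather}
Let $t\ge0$ be the least integer with $j+t+1\in C$. Given $C$, the law of $X_j$ is $f_t$ if $|C|\ge2$ and $z_t$ if $|C|=1$.

Suppose $j\in C$. Then $|C|=1$ exactly when $t=N-1$. By \eqref{eq:tel1},
\begin{align*}
(1-q^N)\Pr(X_j=\cdot\,,\;j\in C)
&=(1-q)\Bigl[\sum_{t=0}^{N-2}(1-q)q^tf_t+q^{N-1}z_{N-1}\Bigr]\\
&=(1-q)z_0 .
\end{align*}
Suppose $j\notin C$. Then $t\le N-2$, and $|C|=1$ exactly when none of the $N-2-t$ indices $j+t+2,\dots,j+N-1$ is in $C$. By \eqref{eq:tel1} and \eqref{eq:tel2},
\begin{align*}
(1-q^N)\Pr(X_j=\cdot\,,\;j\notin C)
&=q\sum_{t=0}^{N-2}(1-q)q^t\bigl[f_t+q^{N-2-t}(z_t-f_t)\bigr]\\
&=q\bigl[z_0-q^{N-1}z_{N-1}+q^{N-1}(z_{N-1}-z_0)\bigr]\\
&=(q-q^N)z_0 .
\end{align*}
By \eqref{eq:q}, $1-q=\eta(1-q^N)$ and $q-q^N=(1-\eta)(1-q^N)$. This proves \eqref{eq:independent}.
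\end{proof}

\paragraph{Part (i)} If $N\eta\le1$, then $q=1$ and the claim is only that a BCE exists. So let $N\eta>1$, and fix a game, a family $B$ with margin $\eta$, and targets. Let $E_j=B_j\cup\{\bot\}$. Let $\varphi_j=\nu_j$ for $j\in O$, and let $\varphi_j$ be the point mass on $\bot$ otherwise. Define
\[
K_j(\cdot|a)=\beta_j(\cdot|a)\ \text{ for }a\in B_j,\qquad K_j(\cdot|\bot)=\varphi_{j-1}.
\]
With Nature's entry set to $\bot$, the variables from Lemma~\ref{lem:closing} form a script.

Let $j\in O$ and $0\le t<g_j$. The players $j+1,\dots,j+t$ are unobserved, so $\varphi_{j+t}K_{j+t}\cdots K_{j+1}=\nu_j$. Keeping only these terms in \eqref{eq:y} gives $y_j\ge(1-q^{g_j})\nu_j$. Now apply Lemma~\ref{lem:script}.

\paragraph{Part (ii)} Fix $n\ge2$ and let $L=nN$. Each player chooses a safe action or a label in $\mathbb Z/L\mathbb Z$. The safe action pays $1-\eta$. Label $t$ pays $1$ if the predecessor chooses $t+1$, and $0$ otherwise. The full action sets have margin $\eta$, because $\eta\le1-\eta$. Label $t$ is supported by the point mass on $t+1$, and the safe action by the point mass on the safe action.

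Let $s$ be guaranteed, and take a BCE $\pi$ with $\pi_j(0)\ge s_j$ for every player $j$. Put
\[
m_t=\sum_j\pi(a_j=t),\qquad e_t=\sum_j\pi(a_j=t,\;a_{j-1}\ne t+1).
\]
Obedience against the safe action gives $e_t\le\eta m_t$.

Fix an action profile and a label $t$. For each player $j$ with $a_j=t$, let $k\ge0$ be the least integer with $a_{j-k-1}\ne t+k+1$. Since $a_{j-N}=t\ne t+N$, we have $k\le N-1$. Player $j-k$ chooses $t+k$ and earns $0$. The map $j\mapsto j-k$ is injective, because the label of player $j-k$ determines $k$. Taking expectations gives
\begin{equation}\label{eq:window}
m_t\le\sum_{k=0}^{N-1}e_{t+k}\le\eta\sum_{k=0}^{N-1}m_{t+k}.
\end{equation}
Let $S_t=m_t+\dots+m_{L-1}$ for $0\le t<L$, and let $S_t=0$ for $t\ge L$. For $0\le t\le L-N$, \eqref{eq:window} reads
\begin{equation}\label{eq:tails}
S_{t+1}\ge(1-\eta)S_t+\eta S_{t+N}.
\end{equation}
Define $r_0=0$ and $r_{k+1}=1-\eta+\eta r_k^N$. This sequence increases to the smallest fixed point, which is $q$.

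We claim that $S_{t+1}\ge r_kS_t$ whenever $0\le t\le L-kN$. This is trivial for $k=0$. Suppose it holds for $k$, and let $0\le t\le L-(k+1)N$. Applying it $N$ times gives $S_{t+N}\ge r_k^NS_t$. Then \eqref{eq:tails} gives $S_{t+1}\ge r_{k+1}S_t$, which proves the claim.

Take $k=n$ and $t=0$. Since $S_0\le N$,
\[
\sum_js_j\le m_0=S_0-S_1\le(1-r_n)N .
\]
Letting $n\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:network}}

\paragraph{Part (i)} Restrict $M$ to the players reachable from $i$. By the Perron--Frobenius theorem, there is a nonzero $v\ge0$ with $Mv=\rho_iv$. Choose $j$ with $v_j>0$ and a walk from $i$ to $j$, of length $t$ say. Then $\rho_i^tv_i=(M^tv)_i\ge v_j$, so $v_i>0$. It follows that $\sum_t(1-\eta)^t(M^tv)_i=\infty$. So $x(s)$ has an infinite coordinate whenever $s_i>0$, and Proposition~\ref{prop:forest} gives $\kappa_i=0$.

\paragraph{Part (ii)} Fix a game, a family $B$ with margin $\eta$, and a target $\nu_i$. Attach a random variable $Z_w$ to every walk $w$ from $i$, as follows. For the walk of length zero, draw it from $\nu_i$. If $w$ ends at a player $j$, draw the variables of its one-step extensions jointly from $\beta_j(\cdot|Z_w)$.

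A \emph{block} is specified by a height $h\ge0$ and a walk from $i$ of length $\max\{0,h-n+1\}$ that ends at a player. The block consists of this walk and all its extensions of total length at most $h$. By $n$-separation, the walks in a block end at distinct nodes.

Give each block of height $h$ weight $\eta q^h$. Since $q<1$, \eqref{eq:q} gives $\eta\sum_{h=0}^{n-1}q^h=1$. So the blocks of height less than $n$ have total weight $1$, and the others have total weight $\eta q^{n-1}(b_i(q)-1)$.

Let $\sigma$ be the minimum in \eqref{eq:network}. Independently of $Z$, select at most one block, choosing each with probability $\sigma$ times its weight. These probabilities sum to at most one. Put $X_j=Z_w$ if the selected block contains a walk $w$ that ends at node $j$, and put $X_j=\bot$ otherwise.

Consider a walk $w$ of length $t$ that ends at a player $j$. It lies in exactly one block of each height $h\in\{t,\dots,t+n-1\}$, and in no other block. It is therefore selected with probability $\sigma q^t$. All its one-step extensions are selected with it, unless the selected block has height $t$. That exception has conditional probability $\eta$. The events that different walks ending at $j$ are selected are disjoint, so summing over these walks gives \eqref{eq:script}.

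A walk of length $t$ that ends at Nature lies in at most one block of each of those heights. Hence $\Pr(X_0\ne\bot)\le\sigma b_i^0(q)\le\mumin$, and $X$ is a script. The walk of length zero is selected with probability $\sigma$. Lemma~\ref{lem:script} therefore gives a BCE with $\pi_i\ge\sigma\nu_i$. \qed

\end{document}
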